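# Dependent Rounding in General Graphs: The Exact Degree Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Gandhi, Khuller, Parthasarathy and Srinivasan round a fractional vector on the edges of a bipartite graph so that marginals are preserved, each degree changes by less than 1, and the edges at each vertex are negatively correlated. For general graphs their degree error is $\lceil\log n\rceil$. We determine, for every simple graph, exactly which degree errors are compatible with the other two properties. We obtain:

- a characterization: given tolerances $\varepsilon_v\ge0$, error below $1+\varepsilon_v$ at each vertex $v$ is achievable for all inputs if and only if every odd cycle, with any one vertex left out, has total tolerance at least 1;
- the optimal error bounds $1+1/(g-1)$ for graphs of odd girth $g$, and $3/2$ for all simple graphs;
- for the same rounding, when all tolerances are at least $\varepsilon\in(0,1]$, Bernstein bounds for *every* linear function of the edges, with a loss of $O(1/\varepsilon)$ in the exponent. This order of loss is optimal.

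The rounding runs in expected polynomial time. With zero tolerances it gives the three guarantees of the bipartite theorem.

## 1. Introduction

Degree constraints are among the most common hard constraints in combinatorial optimization, and independent rounding does not respect them. Building on Ageev and Sviridenko [1] and Srinivasan [15], Gandhi, Khuller, Parthasarathy and Srinivasan [10] gave a dependent rounding scheme that does. Their scheme needs a bipartite graph, and it yields tail bounds only for edges that share a vertex. In this work we find the precise cost of lifting the first restriction, and we show that paying this cost also lifts the second. We begin with the properties in question.

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges, and let $\delta(v)$ be the set of edges at $v$. Each edge has a rational value $x_e\in[0,1]$, and each vertex has a rational *tolerance* $\varepsilon_v\ge0$. We seek a random $X\in\{0,1\}^E$ with the following properties.

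**(P1): Marginal distributions.** $\Pr[X_e=1]=x_e$ for all $e$.

**(P2): Degree-preservation.** Put $d_v=\sum_{e\in\delta(v)}x_e$ and $D_v=\sum_{e\in\delta(v)}X_e$. With probability one, $|D_v-d_v|<1+\varepsilon_v$ for all $v$.

**(P3): Negative correlation.** For all $v\in V$, $S\subseteq\delta(v)$ and $b\in\{0,1\}$,
$$\Pr\Big[\bigwedge_{e\in S}(X_e=b)\Big]\le\prod_{e\in S}\Pr[X_e=b].$$

**(P4): Global concentration, with loss $K$.** For all $a\in[-1,1]^E$ and $t>0$, with $\sigma^2=\sum_e a_e^2x_e(1-x_e)$,
$$\Pr[a\cdot(X-x)\ge t]\le\exp\Big(-\frac{t^2}{K(\sigma^2+t)}\Big).$$

When $\varepsilon_v=0$, (P2) says that $D_v\in\{\lfloor d_v\rfloor,\lceil d_v\rceil\}$. The theorem of [10] is therefore (P1)–(P3) for bipartite graphs with zero tolerances. The general case is governed by one condition:
$$\sum_{v\in V(C)\setminus\{r\}}\varepsilon_v\ \ge\ 1\qquad\text{for every odd cycle $C$ of $G$ and every } r\in V(C).\tag{T}$$
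Throughout, $k=\min\{n,\lceil 1/\min_v\varepsilon_v\rceil\}$, where $1/0=\infty$.

**Theorem 1.1.**

1. *Suppose (T) holds. For every $x$, a vector $X$ satisfying (P1)–(P4) with $K=O(k)$ can be sampled in expected polynomial time. Moreover, if $v$ lies on no odd cycle of length at most $2k$, then $D_v\in\{\lfloor d_v\rfloor,\lceil d_v\rceil\}$ with probability at least $1-\varepsilon_v$.*
2. *Suppose (T) fails. Then for some $x$ no distribution satisfies (P1)–(P3), even if (P3) is required only for pairs of edges.*

We next describe the consequences and compare them with earlier work.

**(a) The optimal error in general graphs.** If the shortest odd cycle has length $g$, then a uniform tolerance $\varepsilon$ satisfies (T) exactly when $\varepsilon\ge1/(g-1)$. So every simple graph admits (P1), (P3) and (P4) with constant $K$ and degree error below $3/2$, and no smaller constant can replace $3/2$.

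The recursive construction in [10, Section 2.1] has error $\lceil\log n\rceil$. It is not hard to get (P1) and (P3) with error below 2: one ignores vertices with at most two fractional edges, in the manner of Beck and Fiala [7], and rounds along even cycles and paths. Our contribution is the exact threshold for every graph and tolerance vector, together with (P4) at that threshold.

**(b) Local negative correlation with global concentration.** Property (P3) cannot be extended to arbitrary sets of edges, even on a 4-cycle [14]. Two earlier methods still give global tail bounds.

- Chekuri, Vondrák and Zenklusen [9], building on Arora, Frieze and Kaplan [2], round bipartite and non-bipartite matchings with loss $O(1/\gamma)$, after shrinking the marginals by a factor $1-\gamma$.
- Bansal's sub-isotropic rounding [4], the closest result to ours, keeps exact marginals. Applied to the degree constraints of a graph, his bound for column-sparse systems gives error $2/(1-\gamma)$ with loss $O(1/\gamma)$. It does not provide (P3).

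In a bipartite graph, Theorem 1.1 gives exact marginals, (P3), error below $1+\varepsilon$ and loss $O(1/\varepsilon)$, for any $\varepsilon\in(0,1]$. If every $d_v$ is at distance at least $\varepsilon$ from the integers, all three conclusions of [10] hold unchanged alongside (P4). Section 4 shows that a loss of order $1/\varepsilon$ is necessary.

A separate line of work strengthens (P3) to *strong* negative correlation for bipartite assignments [5, 12, 13]. Those results are incomparable with ours.

**(c) Random graphs and degree-constrained subgraphs.** For the random-graph model of [10], with prescribed edge probabilities and the resulting integer expected degrees, every degree is met to within 1 and all cuts concentrate. We also round fractional $b$-matchings in general graphs without using odd-set constraints. Both applications are in Section 2.3.

## 2. The Dependent Rounding Scheme

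Assume (T). As in [10], we start from $y=x$ and modify $y$ by random steps of mean zero. An edge is *floating* if $0<y_e<1$ and *rounded* otherwise. When no floating edge is left, we output $X=y$.

Each floating edge is either *active* or a *passenger*; initially all are active. Let $F$ be the graph formed by the active edges. The words *degree* and *leaf* refer to $F$ unless stated otherwise. Edges never enter $F$. Vertices may be marked *spent* or *retired*, and marks are permanent.

Let $c_v$ be the number of edges at $v$ currently rounded to 1. Call $v$ *loose* if it has degree 2 and $|d_v-c_v-1|<\varepsilon_v$. For such a vertex, all three values $c_v$, $c_v+1$, $c_v+2$ are allowed by (P2). We maintain four invariants.

**(I1)** $y\in[0,1]^E$, and rounded edges never change.

**(I2)** Retired vertices have degree at most 1. Each passenger $f$ has both ends retired. It is tied to one active edge $h$, its *carrier*, by a fixed relation $y_f=y_h$ or $y_f=1-y_h$. A carrier has a retired end and at most $2k$ passengers.

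**(I3)** Spent vertices have degree at most 2. A spent vertex of degree 2 is joined to a leaf by a path of fewer than $2k$ edges whose internal vertices have degree 2.

**(I4)** If $v$ has degree at least 2 and is neither spent nor loose, then $y(\delta(v))=d_v$.

In particular, no carrier and no spent vertex lies on a cycle of $F$.

The following lemma handles odd cycles. Its hypothesis is a form of the familiar cycle inequality of [6]; we give an explicit sampler.

**Lemma 2.1.** *Let $\ell\ge3$ be odd, let $y_1,\dots,y_\ell\in(0,1)$, and put $s_i=y_i+y_{i+1}$, with indices modulo $\ell$. Suppose $\sum_i|s_i-1|\ge1$. Then there is an explicit distribution $\mu$ on $O(\ell)$ vectors $Y\in\{0,1\}^\ell$, with marginals $y_i$, such that always $Y_i+Y_{i+1}\in\{\lfloor s_i\rfloor,\lceil s_i\rceil\}$ for all $i$.*

**Proof.** Let $q_i=|s_i-1|$ and $q=\sum_iq_i\ge1$. Place half-open arcs $A_i$ of length $y_i$ on the circle $\mathbb R/\mathbb Z$, with the center of $A_{i+1}$ lying $\frac12+\frac{q_i}{2q}$ beyond the center of $A_i$. These shifts sum to the integer $(\ell+1)/2$, so the placement is consistent.

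Consecutive centers are at circular distance at least $(1-q_i)/2$. If $s_i\le1$, this bound equals $s_i/2$, so $A_i$ and $A_{i+1}$ are disjoint. If $s_i\ge1$, it equals $(2-s_i)/2$, so their complements are disjoint. Let $Y_i$ indicate that one uniformly random point lies in $A_i$. ∎

### 2.1. Algorithm

A *terminal* is a leaf, or a loose vertex lying on an odd cycle of $F$ of length at most $2k$. A *route* is a simple even cycle of $F$, or a simple path between two distinct terminals.

A *route vector* $\chi\in\{0,\pm1\}^E$ alternates between $+1$ and $-1$ along a route and is zero on the other active edges and on the rounded edges. A passenger gets the entry of its carrier or the negative of that entry, according to its relation.

Call a random vector $\xi$ *$\kappa$-spread* if
$$\mathbf E[(a\cdot\xi)^2]\le\kappa\sum_e a_e^2\,\mathbf E[\xi_e^2]\qquad\text{for all real vectors }a.$$
This is the "almost pairwise independence" of [4]. By Cauchy–Schwarz, a vector that always has at most $\kappa$ nonzero entries is $\kappa$-spread. From now on we fix $\kappa=3060k$; constants are not optimized.

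Each iteration applies the first available rule below, with ties broken deterministically.

**Rule 1 (break a long path).** Suppose $F$ contains a path $v_1,\dots,v_{2k}$ of unspent vertices of degree 2. Define
$$\psi_{v_iv_{i+1}}=(-1)^i\,\frac{\min\{i,\,2k-i\}}{k}\qquad(1\le i<2k),$$
and let $\psi$ be zero elsewhere. Let $\alpha,\beta>0$ be maximal such that $y+\alpha\psi$ and $y-\beta\psi$ lie in $[0,1]^E$. Move to the first point with probability $\beta/(\alpha+\beta)$, and to the second otherwise. Mark $v_1,\dots,v_{2k}$ as spent.

The middle edge has $|\psi_e|=1$, so $\alpha,\beta<1$. Hence each $y(\delta(v_i))$ changes by less than $1/k$. The rule can apply only if $k<n$, and in that case $1/k\le\varepsilon_{v_i}$. Some edge of the path gets rounded, which gives (I3) for the newly spent vertices.

**Rule 2 (collapse an odd cycle).** Suppose $F$ has an odd cycle $C$ with a vertex $r$ such that all other vertices of $C$ have degree 2 and are not loose.

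These vertices are unspent and Rule 1 does not apply, so $|C|\le2k$. By (I4), the two floating values at each $v\ne r$ sum to $d_v-c_v$. Since $v$ is not loose, this sum differs from 1 by at least $\varepsilon_v$. By (T), Lemma 2.1 therefore provides a distribution $\mu$ on the edges of $C$.

Let $s$ be the sum of the two values of $C$ at $r$, and put $\theta=s-\lfloor s\rfloor$.

- If $\theta=0$, replace $y|_C$ by a sample from $\mu$.
- Otherwise, sample $Y^0$ and $Y^1$ from $\mu$ conditioned on the sum at $r$ being $\lfloor s\rfloor$ and $\lceil s\rceil$, respectively. Set $y|_C:=(1-\theta)Y^0+\theta Y^1$. The two samples differ on exactly one edge $h$ at $r$, and now $y_h=\theta$. Every other edge on which they differ has value $y_h$ or $1-y_h$, according to the direction of the difference. It becomes a passenger of $h$ with that relation.

In both cases, retire all vertices of $C$ except $r$.

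This step has mean zero, because for $\theta>0$ the sum at $r$ equals $\lceil s\rceil$ with $\mu$-probability $\theta$. It preserves $y(\delta(r))$, rounds an edge at $r$, and maintains (I2). Whatever happens later, $X|_C$ will lie in the support of $\mu$.

**Rule 3 (move along a random route).** Otherwise we use the following lemma, which is proved in Section 3.

**Lemma 2.2.** *Suppose $F$ is nonempty and neither Rule 1 nor Rule 2 applies. In expected polynomial time we can construct efficiently sampleable random route vectors $\chi^1,\dots,\chi^N$, edge sets $S_1,\dots,S_N$, and rational probabilities $\gamma_1,\dots,\gamma_N$ such that:*

1. *$\chi^j$ is supported in $S_j$, and each edge of $S_j$ is in its support with probability at least $1/2$;*
2. *the vector obtained by picking $j$ with probability $\gamma_j$ and then sampling $\chi^j$ is $\kappa$-spread.*

Let $\eta_j$ be the minimum of $1/m$ and of all the numbers $y_e$ and $1-y_e$ with $e\in S_j$. Pick $j$ with probability proportional to $\gamma_j/\eta_j^2$, and sample $\chi^j$. Add $\pm\eta_j\chi^j$ to $y$, with an independent uniform sign.

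This completes the description of an iteration. All three rules maintain (I1) and (I2), and (I3) survives the removal of edges from $F$. For (I4), note that the sum at an unretired vertex changes only when that vertex becomes spent or is an end of a path used in Rule 3. Such an end is a leaf or is loose, and a loose vertex stays loose as long as its degree is 2.

### 2.2. Analysis

**Lemma 2.3.** *The algorithm runs in expected polynomial time and satisfies (P1).*

**Proof.** Every step has conditional mean zero, so $\|y\|_2^2$ never decreases in expectation. Rules 1 and 2 each round an edge. In Rule 3, condition on $j$. If $\eta_j=1/m$, then $\|y\|_2^2$ grows by at least $1/m^2$ in expectation. Otherwise an edge attaining $\eta_j$ gets rounded with probability at least $1/4$.

Thus $m^2\|y\|_2^2+4\cdot(\text{number of rounded edges})$ grows by at least 1 in expectation in each iteration. The expected number of iterations is therefore at most $m^3+4m$.

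Keep a common denominator for $y$ that is divisible by $m$. Rules 2 and 3 preserve it. Rule 1 multiplies it by an integer at most $k$, and is applied at most $m$ times. So all numbers have polynomial length. Finally, $y$ is a bounded martingale, which gives (P1). ∎

**Lemma 2.4.** *Property (P2) holds. If $v$ is on no odd cycle of $G$ of length at most $2k$, then $\Pr[D_v\notin\{\lfloor d_v\rfloor,\lceil d_v\rceil\}]\le\varepsilon_v$.*

**Proof.** Consider the first moment at which $v$ has degree at most 1, is a terminal, or is about to be retired. Let $d'=y(\delta(v))$ at that moment. Until then this sum has changed at most once, through Rule 1, so $|d'-d_v|\le\varepsilon_v$.

If $v$ is a terminal of degree 2, it is loose, and every possible final degree satisfies (P2). In the remaining cases $D_v\in\{\lfloor d'\rfloor,\lceil d'\rceil\}$, either because $v$ has at most one floating edge or by Lemma 2.1. Then $|D_v-d_v|<1+\varepsilon_v$.

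If $v$ is on no odd cycle of length at most $2k$, only these remaining cases occur. Given the history so far, $D_v$ has mean $d'$. Hence it falls outside $\{\lfloor d_v\rfloor,\lceil d_v\rceil\}$ with probability at most $|d'-d_v|$. ∎

We prove (P3) in a stronger form, using the standard convexity argument for pipage rounding [1, 8].

**Lemma 2.5.** *Let $f:\{0,1\}^{\delta(v)}\to\mathbb R$ be supermodular, with multilinear extension $\hat f$. Then $\mathbf E[f(X)]\le\hat f(x)$. In particular, (P3) holds.*

**Proof.** The mixed second derivatives of $\hat f$ are nonnegative. Before $v$ is retired, each step $\xi$ changes at most two edges $e,e'$ at $v$, and $\xi_e\xi_{e'}\le0$. By multilinearity,
$$\hat f(y+\xi)\le\hat f(y)+\nabla\hat f(y)\cdot\xi.$$
So $\hat f(y)$ is a bounded supermartingale until the algorithm ends or $v$ is about to be retired.

In the latter case, condition on the history. The vertex $v$ has exactly two floating edges $e,e'$, whose final values have means $y_e,y_{e'}$. By Lemma 2.1, either $X_e+X_{e'}\le1$ surely or $X_e+X_{e'}\ge1$ surely. In both cases their covariance is nonpositive. The conditional expectation of $f(X)$ is therefore
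$$\hat f(y)+\partial_e\partial_{e'}\hat f(y)\,\mathrm{Cov}(X_e,X_{e'})\le\hat f(y).$$

For (P3), take $f=\prod_{e\in S}X_e$ and $f=\prod_{e\in S}(1-X_e)$. ∎

The passage from spread steps to concentration is due to Bansal [4, Section 4.1]. We include the calculation for our step sizes.

**Lemma 2.6.** *Property (P4) holds with $K=64\kappa$.*

**Proof.** Given the history, every step $\xi$ is $\kappa$-spread and has $\|\xi\|_1\le\kappa$. For Rules 1 and 2 this holds because at most $2k$ entries change. In Rule 3 we have $\|\xi\|_1\le1$, and $\mathbf E[\xi\xi^{\mathsf T}]$ is a positive multiple of $\sum_j\gamma_j\mathbf E[\chi^j(\chi^j)^{\mathsf T}]$.

For $0<\lambda\le1/(16\kappa)$, define
$$\Phi(y)=\lambda\,a\cdot(y-x)+16\kappa\lambda^2\sum_ea_e^2y_e(1-y_e).$$
A step changes $\Phi$ by $L-M$, where
$$L=\lambda\sum_e\big(a_e+16\kappa\lambda(1-2y_e)a_e^2\big)\xi_e,\qquad M=16\kappa\lambda^2\sum_ea_e^2\xi_e^2.$$
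The coefficient of $\xi_e$ in $L$ has absolute value at most $2\lambda|a_e|$. Therefore $|L|\le1/8$, $0\le M\le1/16$, $\mathbf E L=0$, and $\mathbf E L^2\le\frac14\mathbf EM$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get
$$\mathbf E\,e^{L-M}\le1-\mathbf EM+2\mathbf EL^2+2\mathbf EM^2\le1.$$
So $e^{\Phi(y)}$ is a bounded supermartingale, and $\mathbf E\,e^{\lambda a\cdot(X-x)}\le e^{16\kappa\lambda^2\sigma^2}$. Apply Markov's inequality with $\lambda=t/(32\kappa(\sigma^2+t))$. ∎

Lemmas 2.3–2.6 prove part 1 of Theorem 1.1, given Lemma 2.2.

### 2.3. Random graphs and degree-constrained subgraphs

**Corollary 2.7.** *Let probabilities $x_{uv}$ be given on the pairs of $n$ vertices, with every $d_v$ an integer. In expected polynomial time we can sample a graph with these edge probabilities that satisfies (P3) and always has $|D_v-d_v|\le1$ for all $v$. With probability at least $1-2^{-n}$, for all disjoint vertex sets $S,T$, the number of edges between $S$ and $T$ differs from its mean $x(S,T)$ by $O(\sqrt{n\,x(S,T)}+n)$.*

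**Proof.** Use tolerance $1/2$ everywhere. Apply (P4) to both tails for each of the at most $3^n$ pairs $S,T$. ∎

**Corollary 2.8.** *Let $0<\varepsilon\le1/2$, and suppose $G$ has no odd cycle shorter than $1+1/\varepsilon$. Suppose $d_v\le b_v$ for integers $b_v\ge B\ge1$. In expected polynomial time we can sample a $b$-matching with marginals $x'=(1-\varepsilon/B)x$ that satisfies (P3) and (P4) for $x'$, with $K=O(1/\varepsilon)$.*

**Proof.** The fractional degrees of $x'$ are at most $b_v-\varepsilon$. With tolerance $\varepsilon$, (P2) gives $D_v<b_v+1$. ∎

## 3. Choosing a Random Route

This section proves Lemma 2.2. We first find a spread distribution on cycles while ignoring parity. We then use a locally optimal cut to deal with odd cycles.

### 3.1. Spread cycles

For an edge set $J$ of a multigraph, let $\nu(J)$ be $|J|$ minus the size of a maximal forest in $J$. Fix an orientation of the edges. A *signed cycle* is the $\{0,\pm1\}$-vector of a unit flow around a simple cycle. Loops and pairs of parallel edges count as cycles.

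The proof below uses Kirchhoff's classical spanning-tree formula for the projection onto the cycle space, which we rederive. It also adjusts edge weights in the spirit of [3].

**Lemma 3.1.** *Suppose a multigraph has $m'\ge1$ edges and $\nu\ge m'/3$. In expected polynomial time we can find an explicit rational distribution on its signed cycles that is $17$-spread.*

**Proof.** *Choosing a subgraph.* Find an edge set $J$ maximizing $\nu(J)-|J|/4$, by submodular minimization [11]. The maximum is positive. From now on write $\nu=\nu(J)\ge1$.

A *cotree* is the complement in $J$ of a maximal forest of $J$. The cotrees are the bases of a matroid. By the choice of $J$, the rank of any $S\subseteq J$ in this matroid satisfies
$$\nu(J)-\nu(J\setminus S)\ge|S|/4.\tag{1}$$

*Choosing weights.* For positive weights $w$, write $w^B=\prod_{e\in B}w_e$, and let $Q=\sum_Bw^B$, summed over cotrees. Let $p_e$ be the probability that $e\in B$ when $B$ is drawn with probability $w^B/Q$. By the matrix-tree theorem, we can compute $p_e$ and sample $B$ efficiently.

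Start with $w\equiv1$. While some $p_e<1/8$, double $w_e$. Each doubling multiplies $Q$ by $1+p_e<9/8$.

A greedy maximum-weight cotree meets each level set $\{e:w_e\ge2^i\}$ in as many edges as the rank of that set. By (1), after $t$ doublings this cotree has $w^B\ge2^{t/4}$. Hence $2^{t/4}\le2^{m'}(9/8)^t$, so $t\le13m'$. At the end, $p_e\ge1/8$ for all $e\in J$.

*A projection.* Let $A$ range over the sets obtained by removing one edge from a cotree. Then $J\setminus A$ contains a unique cycle $C_A$, with a signed vector $z^A$. Also, $A\cup\{e\}$ is a cotree exactly when $e\in C_A$. Put $W=\mathrm{diag}(w)$ and
$$R=\frac1Q\sum_Aw^A\,z^A(z^A)^{\mathsf T},\qquad \Pi=W^{1/2}RW^{1/2}.$$
For any circulation $\varphi$ on $J$ and any cotree $B$, expansion in fundamental cycles gives
$$\varphi=\sum_{e\in B}\varphi_e\,z^{B\setminus e}_e\,z^{B\setminus e}.$$
Averaging over $B$ gives $\varphi=RW\varphi$. So the symmetric matrix $\Pi$ is the identity on the space of vectors $W^{1/2}\varphi$, and its range lies in that space. Thus $\Pi$ is an orthogonal projection. Moreover,
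$$\Pi_{ee}=\frac1Q\sum_{A:\,e\in C_A}w_ew^A=p_e\ge\frac18.$$

*Sampling.* Draw $B$ and remove a uniformly random edge from it. This produces $A$ with probability $w^Aw(C_A)/(\nu Q)$, where $w(C_A)=\sum_{e\in C_A}w_e$. The unit vector $u=W^{1/2}z^A/\sqrt{w(C_A)}$ therefore satisfies $\mathbf E[uu^{\mathsf T}]=\Pi/\nu$.

Take $N=512\nu^2$ independent samples, and put $\hat\Pi=\frac{\nu}{N}\sum_ju_ju_j^{\mathsf T}$. Then $\mathbf E\|\hat\Pi-\Pi\|_F^2\le\nu^2/N$. So $\|\hat\Pi-\Pi\|_F\le1/16$ with probability at least $1/2$. In that event $\hat\Pi\preceq\frac{17}{16}I$ and every $\hat\Pi_{ee}\ge\frac1{16}$, whence $\hat\Pi\preceq17\,\mathrm{diag}(\hat\Pi)$.

Conjugating by $W^{-1/2}$, we see that the rational matrix
$$U=\sum_j z^{A_j}(z^{A_j})^{\mathsf T}/w(C_{A_j})$$
satisfies $U\preceq17\,\mathrm{diag}(U)$. We test this inequality and resample until it holds. We then give $z^{A_j}$ probability proportional to $1/w(C_{A_j})$. ∎

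### 3.2. Proof of Lemma 2.2

Call a vertex of a multigraph a *node* if its degree is neither 0 nor 2. The edges split uniquely into *threads*. An *open* thread is a path between two distinct nodes with no node in its interior. A *closed* thread is a cycle containing at most one node.

Since Rule 1 does not apply and cycles contain no spent vertices, closed threads of $F$ have at most $2k$ edges. On an open thread, (I3) shows that the vertices at distance at least $2k$ from both ends are unspent. So open threads have at most $6k$ edges.

**Step 1: removing closed threads.** Suppose some closed thread is even, or is odd and contains two loose vertices. Then it contains a route with at most $2k$ edges and no carriers. This single route vector proves the lemma.

Otherwise, since Rule 2 does not apply, every closed thread is odd and has a node $r$ and exactly one loose vertex $u$. Form an auxiliary graph $F'$ by omitting, from each closed thread, one of its two arcs between $r$ and $u$. The other arc becomes a pendant path ending at the terminal $u$.

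A node on $j\ge1$ closed threads has degree at least $\max\{3,2j\}$ in $F$, so it keeps degree at least 2. Thus all leaves of $F'$ are terminals.

If such a node $r$ lies on a cycle of $F'$, it has degree at least 3 in $F'$, because it also has a pendant path. Hence a closed thread of $F'$ would be a closed thread of $F$. These have all been broken, so $F'$ has none.

Each thread of $F'$ consists of at most one open thread of $F$ and at most two retained arcs. At each end it has a retained arc or the passengers of a pendant edge, or neither. Counting passengers, it therefore has at most $10k$ edges.

Replace each thread of $F'$ by a single edge, called a *link*. This gives a loopless multigraph $\Gamma$ in which every degree is 1 or at least 3.

**Step 2: a locally optimal cut.** Give each vertex of $\Gamma$ a sign $\rho(v)\in\{\pm1\}$. A link between $u$ and $v$ whose thread has length $\ell$ is *consistent* if $\rho(u)\rho(v)=(-1)^\ell$.

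While negating the signs of at most three vertices increases the number of consistent links, do so. This stops within $m$ rounds. Afterwards:

> (∗) For every set of at most three vertices, at least half of the links leaving the set are consistent.

Let $H$ be the multigraph of consistent links. By (∗), leaves of $\Gamma$ have degree 1 in $H$, and all other vertices have degree at least 2 in $H$.

Call the threads of $H$ *chains*. For a closed chain, take its node as both of its ends; if it has no node, take an arbitrary vertex. The remaining vertices of a chain are *inner*. Orient each chain arbitrarily.

Every inner vertex has degree at least 3 in $\Gamma$, so it meets an inconsistent link. Consider three consecutive inner vertices. Exactly two consistent links leave this triple, so by (∗) at most two inconsistent links leave it. Therefore some inconsistent link joins two vertices of the triple. Call such a link a *bypass*. Substituting the bypass for the part of the chain between its ends changes the parity of the chain's length in $F'$.

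**Step 3: randomizing each chain.** Fix a chain $P$ from $u$ to $v$. Divide its inner vertices, in order, into $b$ consecutive triples and at most two leftover vertices. Fix one bypass in each triple. If $b\ge2$, substitute a uniformly random subset of even size of these bypasses. If $b\le1$, substitute none.

The result is a random simple path (or cycle, if $u=v$) in $F'$, which we call the *lift* of $P$. Its length $\ell$ always satisfies $(-1)^\ell=\rho(u)\rho(v)$. Let $\psi_P$ alternate in sign along the lift, starting with $\rho(u)$, and extend it to passengers. Its entry on the last edge is then $-\rho(v)$.

For $b\ge2$, each bypass is used with probability $1/2$. So for every $b$, each edge that can occur in the support of $\psi_P$ does so with probability at least $1/2$. Lifts of different chains use disjoint sets of possible edges and can meet only at their ends.

We claim that $\psi_P$ is $180k$-spread, however long $P$ is. If $b\le1$, the chain has at most six links, and the claim follows from the size of the support.

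Let $b\ge2$. Cut the lift at the first vertex of each of the triples $2,\dots,b$; every lift visits these vertices. This gives $b$ blocks, each with at most six links. Let $Z_i$ be the contribution of block $i$ to $a\cdot\psi_P$.

Put $\tau_0=1$, and let $\tau_i=\pm1$ record the parity of the number of bypasses used among the first $i$. Then $\tau_b=1$, while $\tau_1,\dots,\tau_{b-1}$ are independent uniform signs. The product $\tau_{i-1}\tau_i$ determines the path taken in block $i$, and $\tau_{i-1}$ determines its first sign. So $Z_i$ is a function of $(\tau_{i-1},\tau_i)$ that changes sign when both arguments do.

It follows that for $1<i<b$, the variable $Z_i$ has mean zero and is independent of each $Z_{i'}$ with $|i-i'|\ge2$. Thus for $i\ne i'$, the term $\mathbf E[Z_iZ_{i'}]$ vanishes unless $|i-i'|=1$ or $\{i,i'\}=\{1,b\}$. Each index has at most two such partners, so
$$\mathbf E[(a\cdot\psi_P)^2]\le3\sum_i\mathbf E[Z_i^2]\le3\cdot60k\sum_ea_e^2\,\mathbf E[\psi_{P,e}^2].\tag{2}$$
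The last inequality is Cauchy–Schwarz within each block. This proves the claim.

**Step 4: joining the chains.** Form an oriented multigraph $\Lambda$ whose edges are the chains and whose vertices are their ends. Identify all leaves into one vertex $o$.

Apart from $o$, every vertex of $\Lambda$ either has degree at least 3 or is alone in its component. A maximal forest therefore has at most $2|E(\Lambda)|/3$ edges. Lemma 3.1 now gives signed cycles $z^1,\dots,z^N$ of $\Lambda$, with probabilities $\gamma_j$. Taking the $\psi_P$ independent, define
$$\chi^j=\sum_Pz^j_P\,\psi_P.$$

We check that $\chi^j$ is a route vector. At each vertex $v\ne o$ of the cycle, the outgoing lift starts with sign $\rho(v)$ and the incoming lift ends with sign $-\rho(v)$. So the signs alternate. If the cycle avoids $o$, the lifts form a simple even cycle of $F'$. Otherwise they form a simple path between two distinct leaves of $F'$, which are terminals.

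Let $S_j$ consist of all edges that can occur in the support of $\chi^j$. Part 1 of the lemma follows from Step 3.

For part 2, let $z=z^j$ with probability $\gamma_j$, independently of the lifts, and let $\chi=\sum_Pz_P\psi_P$. Then
$$
\begin{aligned}
\mathbf E[(a\cdot\chi)^2]
&=\mathbf E\Big[\Big(\sum_Pz_P\,\mathbf E[a\cdot\psi_P]\Big)^2\Big]+\sum_P\mathbf E[z_P^2]\,\mathrm{Var}(a\cdot\psi_P)\\
&\le17\sum_P\mathbf E[z_P^2]\;\mathbf E[(a\cdot\psi_P)^2]\\
&\le3060k\sum_ea_e^2\,\mathbf E[\chi_e^2].
\end{aligned}
$$
The second line uses that $z$ is $17$-spread. The third uses (2) and the disjoint supports of the $\psi_P$. ∎

## 4. Lower Bounds

We first prove part 2 of Theorem 1.1.

**Theorem 4.1.** *If (T) fails, there is an $x$ for which (P1) and (P2) force two edges at a common vertex to be positively correlated.*

**Proof.** Let $r,v_1,\dots,v_{\ell-1}$ be an odd cycle with $\theta=\sum_i\varepsilon_{v_i}<1$. Name its edges $e_1,\dots,e_\ell$, so that $v_i$ meets $e_i$ and $e_{i+1}$. Put
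$$z_1=\frac{1-\theta}2,\qquad z_{i+1}=z_i+\varepsilon_{v_i}\quad(1\le i<\ell).$$
All $z_i$ lie in $(0,1)$. Set $x_{e_i}=z_i$ for odd $i$, set $x_{e_i}=1-z_i$ for even $i$, and set $x=0$ off the cycle. Correspondingly, let $Z_i=X_{e_i}$ for odd $i$ and $Z_i=1-X_{e_i}$ for even $i$.

For odd $i<\ell$ we have $d_{v_i}=1-\varepsilon_{v_i}$, so (P2) excludes $D_{v_i}=2$. For even $i$ we have $d_{v_i}=1+\varepsilon_{v_i}$, so (P2) excludes $D_{v_i}=0$. In both cases $Z_i\le Z_{i+1}$.

Since $\ell$ is odd, $X_{e_1}\le X_{e_\ell}$ with probability one. These two edges meet at $r$, and
$$\Pr[X_{e_1}=X_{e_\ell}=1]=z_1>z_1z_\ell.\qquad∎$$

If $\varepsilon_r>0$, this instance does admit (P1) and (P2): let $Z_i$ indicate that one uniform number in $[0,1]$ is below $z_i$. The obstruction therefore comes from negative correlation, and not from parity alone.

Finally, the loss in (P4) has the right order, even for paths and without (P3).

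**Theorem 4.2.** *For each $0<\varepsilon\le1/2$ there is an instance on a path, with all tolerances equal to $\varepsilon$, for which (P1), (P2) and (P4) force $K=\Omega(1/\varepsilon)$.*

**Proof.** Take a path with $\ell=\lceil1/(8\varepsilon)\rceil$ edges, each of value $(1-\varepsilon)/2\ge1/4$. By (P2), each internal vertex has $D_v\le1$. By (P1), it then has $D_v=0$ with probability $\varepsilon$.

So with probability at least $1/4-(\ell-1)\varepsilon\ge1/8$, the first edge is chosen and every internal vertex has $D_v=1$. In that event $X=(1,0,1,0,\dots)$. For $a=(1,-1,1,-1,\dots)$ we then have $a\cdot(X-x)\ge\ell/4$, while $\sigma^2\le\ell/4$.

Property (P4) with $t=\ell/4$ gives $1/8\le e^{-\ell/(8K)}$. Hence $K\ge\ell/(8\ln8)$. ∎
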